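# A Homogeneous Algorithm for Scaled Lipschitz Monotone Complementarity Problems over Symmetric Cones, with a Nearly Matching Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshise proved that the homogeneous model of a monotone complementarity problem over a symmetric cone of rank $r$ can be solved in $O(\sqrt r(1+\sqrt r\,\theta)\log\epsilon^{-1})$ iterations, where $\theta$ is a scaled Lipschitz constant. We obtain three results. (a) Under a weaker scaled Lipschitz condition, a regularized Newton method needs $O(\sqrt r(1+\theta)^{2/3}\log\epsilon^{-1})$ iterations. It solves one linear system per iteration and does not use the value of $\theta$. (b) Yoshise's condition forces the function to be affine in all components except those belonging to the half-line factors of the cone. If there are $m$ such factors, $O((\sqrt r+r^{1/6}m^{1/3}\theta^{2/3})\log\epsilon^{-1})$ iterations suffice under that condition. (c) Under the weaker condition, the product $\sqrt r\,\theta^{2/3}$ is optimal up to logarithmic factors in the following sense. On the semidefinite cone, for large $r$ and $c_1\log^3r\le\theta\le r^{3/4}$, every deterministic method using local information about the function needs $\Omega(\sqrt r\,\theta^{2/3}/\log^2r)$ evaluations to reach accuracy $r^{-2}$.

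**Key words.** Complementarity problem, symmetric cone, homogeneous model, regularized Newton method, oracle complexity.

**AMS subject classifications.** 90C22, 90C33, 90C51, 90C60

## 1 Introduction

A homogeneous model lets an interior point method start from a trivial point, whether or not the problem is feasible. Andersen and Ye [1] constructed such a model for monotone complementarity problems over the nonnegative orthant. Yoshise extended it to symmetric cones [12] and analyzed algorithms for it [13]. In that analysis, nonlinearity multiplies the iteration count by $1+\sqrt r\,\theta$. We reduce this factor to $(1+\theta)^{2/3}$ and give a nearly matching lower bound.

Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $K$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and induced norm $\|\cdot\|_F$. We write $L(x)y=x\circ y$ and $Q_x=2L(x)^2-L(x^2)$; see [4] for background. Throughout, $\psi:K\to V$ is differentiable and monotone. The problem is

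$$\text{(SCP)}\qquad \text{find }(x,y)\in K\times K\ \text{ with }\ y=\psi(x),\quad x\circ y=0 .$$

Put $K_H=K\times\mathbb R_+$, $x_H=(x,\tau)$, $y_H=(y,\kappa)$ and

$$\psi_H(x_H)=\big(\tau\psi(x/\tau),\,-\langle\psi(x/\tau),x\rangle\big)\qquad(\tau>0).$$

The homogeneous model (HCP) is the complementarity problem for $\psi_H$ over $K_H$. An *asymptotic solution* $(x^*,\tau^*,y^*,\kappa^*)$ is a limit of interior pairs along which $y_H-\psi_H(x_H)$ and $x_H\circ y_H$ tend to zero.

By Theorems 5.4 and 5.5 of [12], an asymptotic solution with $\tau^*>0$ yields the solution $(x^*/\tau^*,y^*/\tau^*)$ of the SCP. For Lipschitz continuous $\psi$, one with $\kappa^*>0$ certifies infeasibility, and such a solution exists if the SCP is strongly infeasible.

Denote the linearization error by

$$R(z,w)=\psi(w)-\psi(z)-D\psi(z)(w-z).$$

**Assumption 1.1** (Assumption 1.2 of [13]). *There is $\theta\ge0$ such that, for all $z,w,p\in\operatorname{int}K$,*

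$$\|Q_pw\circ Q_p^{-1}R(z,w)\|_F\le\theta\langle w-z,D\psi(z)(w-z)\rangle .\tag{1}$$

In [13], $w$ is written $z+\alpha\Delta z$, and $p$ is any element for which $Q_px$ and $Q_p^{-1}y$ operator commute, the interior pair $(x,y)$ being left free. The choice $y=x^{-1}$ shows that every $p\in\operatorname{int}K$ occurs.

**Theorem 1.2** (Theorem 7.1 and Corollary 7.3 of [13]). *Under Assumption 1.1, the short-step homogeneous algorithms with the NT, $xy$ or $yx$ direction reduce the complementarity gap and the residual by the factor $\epsilon$ in $O(\sqrt r(1+\sqrt r\,\theta)\log\epsilon^{-1})$ iterations. For the semi-long-step and long-step variants, the leading $\sqrt r$ is replaced by $r$ or $r^{1.5}$.*

To state our condition, let $B(x)=-\log\det x$. Its Hessian defines the local norms

$$\|h\|_x=\|Q_{x^{-1/2}}h\|_F,\qquad \|y\|_x^*=\|Q_{x^{1/2}}y\|_F .$$

**Assumption 1.3.** *There is $\theta\ge0$ such that, whenever $x\in\operatorname{int}K$ and $\|h\|_x\le1/2$,*

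$$\|\psi(x+h)-\psi(x)-D\psi(x)h\|_x^*\le\theta\langle h,\psi(x+h)-\psi(x)\rangle .\tag{2}$$

Assumption 1.1 with constant $\theta$ implies Assumption 1.3 with constant $2\theta$. The converse fails. On an irreducible cone of rank at least two, Assumption 1.1 admits only affine functions, whereas Assumption 1.3 admits nonlinear ones. Our results are as follows.

**(a)** Under Assumption 1.3, the gap and the residual are reduced by the factor $\epsilon$ in $O(\sqrt r(1+\theta)^{2/3}\log\epsilon^{-1})$ iterations (Theorem 6.1).

**(b)** Under Assumption 1.1, $O((\sqrt r+r^{1/6}m^{1/3}\theta^{2/3})\log\epsilon^{-1})$ iterations suffice, where $m\le r$ is the number of half-lines among the irreducible factors of $K$ (Corollary 6.2).

**(c)** Under Assumption 1.3, on the semidefinite cone with $r$ large and $c_1\log^3r\le\theta\le r^{3/4}$, deterministic methods need $\Omega(\sqrt r\,\theta^{2/3}/\log^2r)$ local evaluations of $\psi$ to reach accuracy $r^{-2}$ (Theorem 7.3).

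Zhao and Liu [15] obtained the bounds of Theorem 1.2 under a condition that involves no scaling element. Assumption 1.3 is close to the compatibility conditions of Nesterov and Nemirovskii [8], whose path-following bounds have order $\sqrt r(1+\theta)\log\epsilon^{-1}$. Result (a) also improves on this linear dependence.

The exponent $2/3$ is known for minimizing quasi-self-concordant functions in a fixed norm, where Carmon et al. [2] and Doikov [3] reach it by acceleration. Our proof uses neither an objective function nor momentum. Higher-order methods for monotone variational inequalities [6, 14] concern a different setting, with derivatives that are Lipschitz in a fixed norm.

Several ingredients are borrowed. Our direction is of Levenberg–Marquardt type, as in [6]. The normalization of the iterates comes from Ye, Todd and Mizuno [11], and a large barrier weight on the homogenizing variable appears in the conic hull construction of [8]. The lower bound follows the resisting-oracle method of Nemirovski and Yudin [7], with local smoothing in the spirit of [5]. Its new feature is an instance in which the factors $\sqrt r$ and $\theta^{2/3}$ multiply.

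Section 2 compares the two assumptions, and Section 3 transfers ours to $\psi_H$. Sections 4 and 5 treat the direction and the step size. The complexity bounds are in Section 6, the lower bound is in Section 7, and Section 8 lists what remains open.

## 2 Scaled Lipschitz conditions

For (b) we need a reweighted barrier. We therefore allow $B$ to be any $\nu$-logarithmically homogeneous self-concordant barrier for $K$, and read (2) in its local norms

$$\|h\|_x^2=\langle h,\nabla^2B(x)h\rangle,\qquad \|y\|_x^{*2}=\langle y,\nabla^2B(x)^{-1}y\rangle .$$

The *standard barrier* is $-\log\det x$, for which $\nu=r$. We use the following facts from [8, Chapter 2] and [9].

- **(B1)** If $\|h\|_x<1$, then $x+h\in\operatorname{int}K$ and $(1-\|h\|_x)\|u\|_x\le\|u\|_{x+h}\le\|u\|_x/(1-\|h\|_x)$. The dual norms satisfy the same inequalities.
- **(B2)** $\|D^3B(x)[\cdot,h,h]\|_x^*\le2\|h\|_x^2$.
- **(B3)** $\nu\ge1$, $\langle\nabla B(x),x\rangle=-\nu$, $\|x\|_x=\|\nabla B(x)\|_x^*=\sqrt\nu$, and $\|h\|_{tx}=\|h\|_x/t$ for $t>0$.
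- **(B4)** If $\|y+\nabla B(x)\|_x^*<1$, then $y\in\operatorname{int}K$.

Along a segment $x+th$ in $\operatorname{int}K$, put $u(t)=\psi(x+th)$ and $q(t)=\langle h,u'(t)\rangle\ge0$.

**Lemma 2.1.** *Suppose that on every such segment $u'$ is locally Lipschitz and*

$$\|u''(t)\|^*_{x+th}\le\theta q(t)\quad\text{for almost all }t.\tag{3}$$

*Then Assumption 1.3 holds with constant $\theta$.*

*Proof.* By Taylor's formula and (B1), the left side of (2) is at most

$$\int_0^1\frac{1-t}{1-t\|h\|_x}\,\theta q(t)\,dt\le\theta\int_0^1q(t)\,dt .$$

The last expression is the right side of (2). $\square$

By (B2), the map $\nabla B$ satisfies (2) with constant $2$. For the standard barrier, so does the nonlinear Lipschitz function $-(e+x)^{-1}=\nabla B(e+x)$, because $Q_x\preceq Q_{e+x}$.

**Lemma 2.2.** *Under Assumption 1.1, $u'$ is locally Lipschitz and (3) holds for the standard barrier with constant $2\theta$. Hence Assumption 1.3 holds with constant $2\theta$.*

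*Proof.* On the Peirce spaces of an element $a$ with eigenvalues $a_i$, the operators $L(a)^2$ and $Q_a$ act as $(a_i+a_j)^2/4$ and $a_ia_j$. Thus $L(a)^2\succeq Q_a$. Since $Q_{Q_pw}=Q_pQ_wQ_p$, the left side of (1) is at least $\|R(z,w)\|_w^*$, whichever $p$ is used. Therefore

$$\|u(t')-u(t)-(t'-t)u'(t)\|^*_{x+t'h}\le\theta q(t)(t'-t)^2.\tag{4}$$

On a compact segment, the local norms are uniformly equivalent to $\|\cdot\|_F$. Adding the remainder in (4) to the one with $t,t'$ exchanged gives, for some constant $C$,

$$\|u'(t')-u'(t)\|_F\le C\,(q(t)+q(t'))\,|t'-t| .$$

Pairing with $h$ shows that $q(t')\le3q(t)$ when $C\|h\|_F|t'-t|\le1/2$. So $q$ is bounded on the segment and $u'$ is Lipschitz there. Where $u''(t)$ exists, divide (4) by $(t'-t)^2$ and let $t'\to t$. $\square$

**Theorem 2.3.** *Under Assumption 1.1, the component of $\psi$ in each simple ideal of rank at least two is affine.*

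*Proof.* Fix $z,w\in\operatorname{int}K$ and write $R=R(z,w)$. Let $a\in\operatorname{int}K$. By the polar decomposition [4, Theorem III.5.1], $Q_aQ_{w^{-1/2}}=UQ_p$ for some $p\in\operatorname{int}K$ and some orthogonal Jordan automorphism $U$. Consequently

$$a^2\circ Q_a^{-1}Q_{w^{1/2}}R=U\big(Q_pw\circ Q_p^{-1}R\big),$$

and (1) bounds the norm of this element independently of $a$.

Take $a=tc+(e-c)$, where $c$ is an idempotent and $t>0$. The operator $L(a^2)Q_a^{-1}$ preserves the Peirce spaces of $c$. On $V(c,1/2)$ it acts as $(t^2+1)/(2t)$, which is unbounded. Hence $Q_{w^{1/2}}R$ has no component in $V(c,1/2)$, so it operator commutes with $c$.

Idempotents span $V$, so $Q_{w^{1/2}}R$ is central. Its component in each simple ideal is thus a multiple of the identity of that ideal. Using the subscript $1$ for a simple ideal of rank at least two, we obtain $R(z,w)_1\in\mathbb R\,w_1^{-1}$.

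Now take a segment with $h_1\notin\mathbb Rx_1$. For each fixed $t'$,

$$u_1(t')-u_1(t)-(t'-t)u_1'(t)\in\mathbb R\,(x_1+t'h_1)^{-1}\quad\text{for all }t.$$

Differentiating in $t$, we find that $u_1''(t)$, where it exists, lies on this line for every $t'\ne t$. Distinct values of $t'$ give distinct lines, so $u_1''(t)=0$. By Lemma 2.2, $u_1$ is affine. These directions $h$ are dense, so $\psi_1$ is affine on every segment, and hence affine. $\square$

## 3 Properties of the function $\psi_H$

We equip $K_H$ with the barrier

$$B_H(x,\tau)=B(x)-\nu\log\tau .$$

It satisfies (B1)–(B4) with parameter $2\nu$. Its local norms are

$$\|(h,\eta)\|_{x_H}^2=\|h\|_x^2+\nu\eta^2/\tau^2,\qquad \|(y,\kappa)\|_{x_H}^{*2}=\|y\|_x^{*2}+\tau^2\kappa^2/\nu .$$

In Theorem 5.1 of [13], homogenization turns $\theta$ into $2\sqrt r\,\theta+1$. The weight on $\log\tau$ removes the factor $\sqrt r$.

**Lemma 3.1.** *Let $x_H,x_H^+\in\operatorname{int}K_H$ and $h_H=x_H^+-x_H$.*

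(i) *We have $\langle x_H,\psi_H(x_H)\rangle=0$ and $\langle x_H,\psi_H(x_H^+)\rangle+\langle x_H^+,\psi_H(x_H)\rangle\le0$. In particular, $\psi_H$ is monotone.*

(ii) *Under Assumption 1.3, $\psi_H$ satisfies (2) with constant $2\theta+1$ whenever $\|h_H\|_{x_H}\le1/4$.*

*Proof.* Write $h_H=(h,\eta)$, $z=x/\tau$ and $z^+=x^+/\tau^+$. Put

$$k=z^+-z=(h-\eta z)/\tau^+,\qquad b=\langle k,\psi(z^+)-\psi(z)\rangle\ge0 .$$

Part (i), which is known from [12, 13], follows from the definition of $\psi_H$ and the identity

$$\langle h_H,\psi_H(x_H^+)-\psi_H(x_H)\rangle=-\langle x_H,\psi_H(x_H^+)\rangle-\langle x_H^+,\psi_H(x_H)\rangle=\tau\tau^+b.\tag{5}$$

For (ii), we have $\tau^+\ge3\tau/4$. By (B3),

$$\|k\|_z\le\frac{\tau}{\tau^+}\Big(\|h\|_x+\sqrt\nu\,\frac{|\eta|}\tau\Big)\le\frac{\sqrt2}3<\frac12 .$$

Thus $R=R(z,z^+)$ satisfies $\|R\|_z^*\le\theta b$. Differentiation gives

$$D\psi_H(x_H)h_H=\big(\eta\psi(z)+\tau^+D\psi(z)k,\ -\langle\psi(z),h\rangle-\tau^+\langle z,D\psi(z)k\rangle\big).$$

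The linearization error of $\psi_H$ is therefore $\tau^+\big(R,\,-\langle z,R\rangle-b\big)$. Its dual norm at $x_H$ is at most

$$\tau\tau^+\Big(\|R\|_z^*+\frac{\sqrt\nu\,\|R\|_z^*+b}{\sqrt\nu}\Big)\le(2\theta+1)\tau\tau^+b .$$

Together with (5), this proves (ii). $\square$

## 4 Regularized Newton directions

In Sections 4 and 5 we abbreviate $x_H,y_H$ to $x,y$, and keep $\tau,\kappa$ for their last coordinates. Define

$$x^0=(e,1),\qquad y^0=-\nabla B_H(x^0),\qquad s=y^0-\psi_H(x^0).$$

Then $\langle s,x^0\rangle=2\nu$. With a triple $(x,\sigma,\mu)\in\operatorname{int}K_H\times\mathbb R\times\mathbb R_{++}$ we associate

$$y=\psi_H(x)+\sigma s,\qquad g=y/\mu+\nabla B_H(x).$$

Our neighborhood is

$$\mathcal N=\{(x,\sigma,\mu):\ \langle s,x\rangle=2\nu,\ \|g\|_x^*\le1/16\}.$$

It contains $(x^0,1,1)$. The next lemma shows that $\sigma$ measures both the gap and the residual. It also shows that limit points as $\sigma\to0$ give solutions and certificates, as in [12].

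**Lemma 4.1.** *Let $(x,\sigma,\mu)\in\mathcal N$.*

(i) *$y\in\operatorname{int}K_H$, $\langle x,y\rangle=2\nu\sigma$, and $|\sigma/\mu-1|\le1/16$.*

(ii) *$\langle x,y^0\rangle+\langle x^0,y\rangle\le2\nu(1+\sigma)$.*

(iii) *Every asymptotic solution $(x_H^*,y_H^*)$ satisfies $\tau^*/\tau+\kappa^*/\kappa\le2\langle s,x_H^*\rangle/\nu$.*

*Proof.* Part (i) follows from (B4), Lemma 3.1(i) and

$$2\nu|\sigma/\mu-1|=|\langle x,g\rangle|\le\sqrt{2\nu}/16 .$$

Part (ii) is Lemma 3.1(i) for the pair $x,x^0$. Applying that lemma along a sequence defining $(x_H^*,y_H^*)$ gives

$$\tau\kappa^*+\tau^*\kappa\le\langle x,y_H^*\rangle+\langle x_H^*,y\rangle\le\sigma\langle s,x_H^*\rangle .$$

The last coordinate of $g$ shows that $|\tau\kappa/\mu-\nu|\le\sqrt\nu/16$, whence $\tau\kappa\ge\nu\sigma/2$. Division by $\tau\kappa$ proves (iii). $\square$

Fix a triple in $\mathcal N$ and an integer $\lambda\ge1$. Put

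$$G=\psi_H/\mu+\nabla B_H,\qquad H=\nabla^2B_H(x),\qquad M=2\theta+2 .$$

The map $G$ is monotone. Under Assumption 1.3, Lemmas 2.1 and 3.1 show that $G$ satisfies (2) with constant $M$ for displacements of local norm at most $1/4$.

The direction $(h,\Delta\sigma)$ solves

$$(DG(x)+\lambda H)h+\frac{\Delta\sigma}{\mu}s=-g,\qquad\langle s,h\rangle=0.\tag{6}$$

This square system is nonsingular. Indeed, if $g=0$, pairing with $h$ gives $h=0$, and then $\Delta\sigma=0$ because $s\ne0$. Define

$$d=DG(x)h+\frac{\Delta\sigma}\mu s,\qquad \chi(\alpha)=\langle h,G(x+\alpha h)-G(x)\rangle .$$

The function $\chi$ is nondecreasing, with $\chi(0)=0$ and $\chi'(0)=\langle h,d\rangle$. From $-g=d+\lambda Hh$ we get

$$\|g\|_x^{*2}=\|d\|_x^{*2}+2\lambda\chi'(0)+\lambda^2\|h\|_x^2 .$$

In particular,

$$\|h\|_x\le\frac1{16\lambda},\qquad\chi'(0)\le\frac1{512\lambda}.\tag{7}$$

So $x+\alpha h$ is interior for $\alpha\in[0,1]$. Let $g(\alpha)$ be the vector $g$ associated with $(x+\alpha h,\sigma+\alpha\Delta\sigma,\mu)$.

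**Lemma 4.2.** *Under Assumption 1.3, for $\alpha\in(0,1]$,*

$$\|g(\alpha)\|_x^{*2}\le\|g\|_x^{*2}-2\lambda\chi(\alpha)-\alpha\|d\|_x^{*2}+M^2\chi(\alpha)^2 .$$

*Proof.* Let $v=g(\alpha)-g$. Since $\langle s,h\rangle=0$, we have $\langle h,v\rangle=\chi(\alpha)$. Using $-g=d+\lambda Hh$ and $1\le1/\alpha$,

$$\begin{aligned}\|g(\alpha)\|_x^{*2}-\|g\|_x^{*2}&=-2\lambda\chi(\alpha)-2\langle d,H^{-1}v\rangle+\|v\|_x^{*2}\\&\le-2\lambda\chi(\alpha)-\alpha\|d\|_x^{*2}+\alpha^{-1}\|v-\alpha d\|_x^{*2}.\end{aligned}$$

The vector $v-\alpha d$ is the linearization error of $G$ for the displacement $\alpha h$. By (2), its norm is at most $M\alpha\chi(\alpha)$. $\square$

Thus the nonlinearity costs only the square of the linearization error. Its first-order effect is contained in $\chi(\alpha)$, which has a favorable sign by monotonicity.

## 5 Step sizes

Let $\bar\alpha$ be the largest number in $\{0,1/\lambda,2/\lambda,\dots,1\}$ such that

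$$\chi(\bar\alpha)\le\lambda^{-2}.\tag{8}$$

Since $\chi$ is nondecreasing, bisection finds $\bar\alpha$ with $O(\log(2\lambda))$ evaluations of $\psi$.

**Lemma 5.1.** *Suppose that Assumption 1.3 holds and $\lambda^3\ge M^2$. Then $\bar\alpha>0$, and either $\bar\alpha=1$ or $\chi(\bar\alpha)\ge\lambda^{-2}/3$.*

*Proof.* For a grid point $\alpha$, let $I_\pm=|\chi(\alpha\pm1/\lambda)-\chi(\alpha)|$ whenever the neighboring grid point exists. By (7) and (B1), $\|h\|_{x+\alpha h}\le1/(15\lambda)$. Apply (2) to $G$ at $x+\alpha h$ with displacement $\pm h/\lambda$, and pair the error with $h$. This gives

$$\Big|I_\pm-\frac{\chi'(\alpha)}\lambda\Big|\le\frac M{15\lambda^2}I_\pm\le\frac1{15}I_\pm .$$

For $\alpha=0$, this and (7) yield $\chi(1/\lambda)<\lambda^{-2}$, so $\bar\alpha>0$. For $\alpha=\bar\alpha<1$, it yields $I_+\le\frac87I_-\le2\chi(\bar\alpha)$. Hence $\lambda^{-2}<\chi(\bar\alpha+1/\lambda)\le3\chi(\bar\alpha)$. $\square$

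The trial point is

$$(x^+,\sigma^+,\mu^+)=\Big(x+\bar\alpha h,\ \sigma+\bar\alpha\Delta\sigma,\ \frac\mu{1+\gamma}\Big),\qquad\gamma=\frac1{300\lambda\sqrt{2\nu}} .\tag{9}$$

**Theorem 5.2.** *If Assumption 1.3 holds and $\lambda^3\ge M^2$, then $(x^+,\sigma^+,\mu^+)\in\mathcal N$.*

*Proof.* By (8), $M^2\chi(\bar\alpha)\le\lambda$. Lemma 4.2 therefore gives

$$\|g\|_x^{*2}-\|g(\bar\alpha)\|_x^{*2}\ge\lambda\chi(\bar\alpha)+\bar\alpha\|d\|_x^{*2}.$$

We claim that the right side is at least $\|g\|_x^{*2}/(4\lambda)$. If $\bar\alpha<1$, it is at least $1/(3\lambda)$ by Lemma 5.1, which suffices. If $\bar\alpha=1$, the monotonicity of $\psi_H$ and (B1) give

$$\chi(1)\ge\int_0^1\|h\|_{x+th}^2\,dt\ge\tfrac12\|h\|_x^2 .$$

The right side is then at least

$$\frac{\lambda^2\|h\|_x^2+\|d\|_x^{*2}}{2\lambda}\ge\frac{(\lambda\|h\|_x+\|d\|_x^*)^2}{4\lambda}\ge\frac{\|g\|_x^{*2}}{4\lambda}.$$

This proves the claim, so $\|g(\bar\alpha)\|_x^*\le\frac1{16}\big(1-\frac1{8\lambda}\big)$. By (7) and (B1),

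$$\|g(\bar\alpha)\|^*_{x^+}\le\frac1{16}\Big(1-\frac1{16\lambda}\Big).$$

The vector associated with the trial point is $g^+=(1+\gamma)g(\bar\alpha)-\gamma\nabla B_H(x^+)$. By (B3),

$$\|g^+\|_{x^+}^*\le\frac1{16}-\frac1{256\lambda}+\frac{17}{16}\gamma\sqrt{2\nu}\le\frac1{16}.$$

Finally, $\langle s,x^+\rangle=2\nu$ by (6). $\square$

## 6 The homogeneous algorithm and its complexity bounds

**Input.** Choose $\epsilon\in(0,1/2]$. Set $(x_H,\sigma,\mu)=(x^0,1,1)$ and $\lambda=1$.

**While** $\sigma>\epsilon$ **do**

1. Solve (6).
2. Find $\bar\alpha$ by bisection and form the trial point (9).
3. If the trial point is in $\mathcal N$, accept it. Otherwise keep the current point and double $\lambda$.

**Output.** $x_H$ and $y_H=\psi_H(x_H)+\sigma s$.

**Theorem 6.1.** *Let $\psi$ be differentiable and monotone, and let Assumption 1.3 hold. The algorithm stops after*

$$O\big(\sqrt\nu\,(1+\theta)^{2/3}\log\epsilon^{-1}\big)$$

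*iterations, where $\nu=r$ for the standard barrier. Each iteration uses one Jacobian, one linear system and $O(\log(2+\theta))$ values of $\psi$. The output is interior and satisfies*

$$\langle x_H,y_H\rangle=\sigma\langle x^0,y^0\rangle,\qquad y_H-\psi_H(x_H)=\sigma\big(y^0-\psi_H(x^0)\big),\qquad0<\sigma\le\epsilon .$$

*Proof.* All iterates lie in $\mathcal N$. By Theorem 5.2, $\lambda$ is doubled only while $\lambda<M^{2/3}$. So $\lambda\le2M^{2/3}$ throughout, and there are $O(\log M)$ rejections. Each accepted step divides $\mu$ by at least $1+1/(600M^{2/3}\sqrt{2\nu})$. The assertions now follow from Lemma 4.1(i). $\square$

By Lemma 2.2, this bound holds under the hypothesis of Theorem 1.2, and it improves on every variant there. Theorem 2.3 gives a further improvement.

**Corollary 6.2.** *Let Assumption 1.1 hold, and let exactly $m$ irreducible factors of $K$ be half-lines. For a suitable barrier with $\nu\le2r$, the algorithm stops after*

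$$O\big((\sqrt r+r^{1/6}m^{1/3}\theta^{2/3})\log\epsilon^{-1}\big)$$

*iterations.*

*Proof.* If $m=0$, then $\psi$ is affine by Theorem 2.3, and Theorem 6.1 applies with constant $0$. Otherwise write $K=K'\times\mathbb R_+^m$ and take

$$B(x)=-\log\det x'-\frac rm\sum_{i=1}^m\log x_i,\qquad \nu=2r-m .$$

By Theorem 2.3, $u''(t)\in\{0\}\times\mathbb R^m$ on every segment. On this subspace, the new dual norm is $\sqrt{m/r}$ times the standard one. Lemmas 2.2 and 2.1 give Assumption 1.3 for this barrier with constant $2\theta\sqrt{m/r}$. Now apply Theorem 6.1. $\square$

**Remark 6.3.** Suppose that $(x^*,y^*)$ solves the SCP, and put $\Gamma=2\langle s,(x^*,1)\rangle/\nu$. Then $(x^*,1,y^*,0)$ is an asymptotic solution, so $1/\tau\le\Gamma$ by Lemma 4.1(iii). The output therefore satisfies

$$\|y/\tau-\psi(x/\tau)\|_F\le\epsilon\Gamma\|s\|_F,\qquad\langle x/\tau,y/\tau\rangle\le2\nu\epsilon\Gamma^2 .$$

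## 7 A lower bound over the semidefinite cone

In this section $K$ is the cone of real positive semidefinite $r\times r$ matrices, with the standard barrier. Thus $\|Y\|_X^*=\|X^{1/2}YX^{1/2}\|_F$.

An *$\epsilon$-solution* is a pair $X,Y\in K$ with $\|Y-\psi(X)\|_F\le\epsilon$ and $\langle X,Y\rangle\le\epsilon$. An oracle for $\psi$ is *local* if its answer at $X\in K$ is the same for any two functions that agree near $X$. It may, for example, return $\psi(X)$ and all existing derivatives at $X$.

The first lemma provides directions on which all earlier queries are small.

**Lemma 7.1.** *Let $W\subseteq\mathbb R^r$ be a subspace of dimension $n\ge r/2$, and let $X_1,\dots,X_q\in K$ with $q\le r/2$. Some unit vector $v\in W$ satisfies $v^TX_iv\le64\operatorname{tr}X_i/r$ for all $i$.*

*Proof.* Let $\zeta$ be a standard Gaussian vector in $W$. By Markov's inequality, each event $\zeta^TX_i\zeta\le2\operatorname{tr}X_i$ has probability at least $1/2$.

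The Gaussian correlation inequality [10] states that $P(C\cap C')\ge P(C)P(C')$ for a centered Gaussian measure and closed convex sets symmetric about the origin. Hence all $q$ events hold together with probability at least $2^{-q}$. Chernoff's bound gives

$$P(\|\zeta\|^2\le n/16)\le\big(\exp(15/16)/16\big)^{n/2}<2^{-n}\le2^{-q}.$$

So some $\zeta$ satisfies all $q$ inequalities and $\|\zeta\|^2>r/32$. Normalize it. $\square$

Next we smooth a maximum of $n$ terms, giving each term its own width $\omega_\alpha\ge\rho>0$. Let $N\ge4$ be an integer with $2^{N-1}\ge n$. Let $\zeta_\alpha\in[0,1]$ be independent random variables with

$$P(\zeta_\alpha\ge t)=\Pi(t):=(1-t_+^N)_+^N ,$$

and define

$$\varphi(\mu)=\mathbb E\max_\alpha(\mu_\alpha-\omega_\alpha\zeta_\alpha),\qquad\mu\in\mathbb R^n .$$

This function is convex, and

$$\max_\alpha(\mu_\alpha-\omega_\alpha)\le\varphi(\mu)\le\max_\alpha\mu_\alpha .\tag{10}$$

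We say that $\beta$ *dominates* $\alpha$ at $\mu$ if $\mu_\alpha<\mu_\beta-\omega_\beta$. Deleting indices that are dominated by retained ones does not change $\varphi$ near $\mu$.

**Lemma 7.2.** *The function $\varphi$ is $C^3$, its gradient is a probability vector, and*

$$D^2\varphi[v,v]=\sum_{\alpha<\beta}w_{\alpha\beta}(v_\alpha-v_\beta)^2,$$

*where the functions $w_{\alpha\beta}\ge0$ satisfy*

$$\sum_\gamma\omega_\gamma|\partial_\gamma w_{\alpha\beta}|\le8N^2w_{\alpha\beta}+nN^{12}\exp(1-N/2)/\rho .\tag{11}$$

*Proof.* Put $t_\gamma=(\mu_\gamma-y)/\omega_\gamma$. Locally in $\mu$, and for $y_0$ sufficiently negative,

$$\varphi(\mu)=y_0+\int_{y_0}^\infty\Big(1-\prod_\gamma\Pi(t_\gamma)\Big)dy .$$

Since $\Pi$ is $C^3$, so is $\varphi$. Moreover, $\varphi$ is nondecreasing and $\varphi(\mu+t\mathbf 1)=\varphi(\mu)+t$. So its gradient is a probability vector, and the rows of its Hessian sum to zero. This gives the formula for $D^2\varphi$, with

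$$w_{\alpha\beta}=\frac1{\omega_\alpha\omega_\beta}\int I\,dy,\qquad I=\Pi'(t_\alpha)\Pi'(t_\beta)\prod_{\gamma\ne\alpha,\beta}\Pi(t_\gamma).$$

The left side of (11) is at most $(\omega_\alpha\omega_\beta)^{-1}\int\sum_\gamma|\partial I/\partial t_\gamma|\,dy$. The integrand vanishes unless $t_\alpha,t_\beta>0$ and all $t_\gamma<1$. For $0<t<1$ and $z=t^N$,

$$\Pi'=-N^2t^{N-1}(1-z)^{N-1},\qquad\Pi''=-N^2(N-1)t^{N-2}(1-z)^{N-2}(1-z-Nz).$$

Write $z_\gamma=(t_\gamma)_+^N$. Suppose first that $t_\alpha,t_\beta\ge1/2$ and $\sum z_\gamma\le1/2$. Then $|\Pi'/\Pi|\le2N^2t_+^{N-1}$ at every $t_\gamma$, and $|\Pi''/\Pi'|\le2N+2N^2t^{N-1}$ at $t_\alpha$ and $t_\beta$. Also

$$\sum_\gamma(t_\gamma)_+^{N-1}\le2\sum_\gamma z_\gamma+n2^{1-N}\le2 .$$

Hence $\sum_\gamma|\partial I/\partial t_\gamma|\le8N^2I$.

In the remaining case, use $|\Pi'|,|\Pi''|\le N^4t_+^{N-2}(1-z)^{N-2}$. At most three factors are differentiated, so

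$$|\partial I/\partial t_\gamma|\le N^{12}\Big(t_\alpha t_\beta\prod_{\gamma'}(1-z_{\gamma'})\Big)^{N-2}\le N^{12}\exp(1-N/2).$$

The relevant $y$ lie in an interval of length $\omega_\alpha$. Integrating the two estimates proves (11). $\square$

**Theorem 7.3.** *There are absolute constants $c_1,c_2,r_0>0$ with the following property. Let $r\ge r_0$ and $c_1\log^3r\le\theta\le r^{3/4}$. For every deterministic algorithm that accesses $\psi$ through a local oracle, there is a strongly monotone, Lipschitz continuous gradient map $\psi$ such that:*

(i) *$\psi$ satisfies Assumption 1.3 with constant $\theta$;*

(ii) *$\|\psi(e)\|_F\le3\sqrt r$, and the solution of the SCP has $\operatorname{tr}X^*\le5r$;*

(iii) *the algorithm does not return an $r^{-2}$-solution with fewer than $c_2\sqrt r\,\theta^{2/3}/\log^2r$ oracle calls.*

*Proof.* **Step 1: the instance.** Set

$$A=320,\qquad N=\lceil30\ln r\rceil,\qquad\Lambda=\lceil\log_2(5r)\rceil,\qquad k=\big\lfloor\sqrt{r/(2A)}\big\rfloor,$$

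$$J=\Big\lfloor\Big(\frac\theta{3200N^2\Lambda}\Big)^{2/3}\Big\rfloor,\qquad T=kJ,\qquad\delta=\frac1{10J^{3/2}},\qquad\rho=\frac\delta{4\Lambda}.$$

For suitable $c_1,r_0$, we have $1\le J\le\sqrt r$, $T\le r/25$ and $T=\Omega(\sqrt r\,\theta^{2/3}/\log^2r)$. We also have $80N^2/\rho\le\theta$.

The instance has $k$ stages of $J$ steps each. Identify $i\in\{1,\dots,T\}$ with $(c,j)$ through $i=(c-1)J+j$, where $1\le c\le k$ and $1\le j\le J$. Let $u_1,\dots,u_k,v_1,\dots,v_T$ be orthonormal vectors, to be chosen in Step 3. Define affine functions of $X$ by

$$a_c=u_c^TXu_c,\qquad b_i=u_c^TXv_i,\qquad S_i=a_c+v_i^TXv_i,$$

$$\ell_i=-b_i+\delta\big[(2J-j)(a_c+A)-4AJc\big].$$

The terms of the maximum and their widths are

$$\mu_{i,l}=\ell_i+\rho(lS_i-2^l),\qquad\omega_{i,l}=\rho2^l\qquad(0\le l\le\Lambda),$$

together with $\mu_0=2\operatorname{tr}X-3r$, of width $\omega_0=\rho r$. Their number $n$ is at most $r^2$, so Lemma 7.2 applies. Put

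$$\Phi(X)=\varphi(\mu(X)),\qquad f(X)=\Phi(X)+\tfrac12r^{-3}\|X\|_F^2,\qquad\psi=\nabla f .$$

**Step 2: proof of (i).** On $K$ we have $S_i\le\operatorname{tr}X$. Both $|b_i|$ and $\|\nabla b_i\|_X^*$ are at most $\|X^{1/2}u_c\|\,\|X^{1/2}v_i\|\le S_i/2$. Since $2\delta J\le1/5$ and $\rho\Lambda\le1/40$,

$$\mu_{i,l}\le S_i+A/5,\qquad\|\nabla\mu_{i,l}\|_X^*\le S_i .\tag{12}$$

If $\operatorname{tr}X>5r$, then $\mu_0-\omega_0>\operatorname{tr}X+r$. So the index $0$ dominates all others, and $\Phi$ is affine near $X$. In particular, $D\psi$ is bounded on $K$, and $\psi$ is Lipschitz.

Now let $X$ be interior with $\operatorname{tr}X\le5r$. For $l<\Lambda$,

$$\mu_{i,l+1}-\omega_{i,l+1}-\mu_{i,l}=\rho(S_i-3\cdot2^l).$$

Thus an undominated index $(i,l)$ has $S_i\le3\cdot2^l$. The same inequality holds for $l=\Lambda$, because $S_i\le5r$. Also $\|\nabla\mu_0\|_X^*\le10r$. By (12), every undominated index $\gamma$ satisfies

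$$\|\nabla\mu_\gamma\|_X^*\le10\,\omega_\gamma/\rho .$$

Dominated indices contribute nothing to the derivatives of $\Phi$. All gradients satisfy $\|\nabla\mu_\alpha\|_F\le2\sqrt r$. Lemma 7.2 now gives

$$|D^3\Phi(X)[h',h,h]|\le\frac{10}\rho\|h'\|_X\Big(8N^2D^2\Phi(X)[h,h]+\frac{8n^3rN^{12}\exp(1-N/2)}\rho\|h\|_F^2\Big).$$

We have $n\le r^2$, $1/\rho\le r$ and $\exp(-N/2)\le r^{-15}$. The coefficient of $\|h\|_F^2$ inside the parentheses is therefore at most $r^{-3}$ for large $r$. Hence, on all of $\operatorname{int}K$,

$$\|D^2\psi(X)[h,h]\|_X^*\le\frac{80N^2}\rho\langle h,D\psi(X)h\rangle .$$

Lemma 2.1 proves (i).

**Step 3: choice of the vectors.** Suppose that the algorithm makes fewer than $T$ calls. Treat its output matrix as a further query, repeated if necessary. This gives queries $X_1,\dots,X_T$, of which $X_T$ is the output.

On receiving $X_q$, where $q=(c,j)$, choose $u_c$ if $j=1$, and then choose $v_q$. Each new vector is orthogonal to all earlier ones and satisfies the conclusion of Lemma 7.1 for $X_1,\dots,X_q$. In addition, $v_q$ is orthogonal to $X_1u_c,\dots,X_qu_c$. There are at most $3T\le r/2$ linear constraints, so the lemma applies. Answer the query using the function built only from $\mu_0$ and the terms $\mu_{i,l}$ with $i\le q$.

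These answers agree with the final $\psi$ provided that, at $X_q$, every term with $i>q$ is dominated by a retained term. Step 2 shows this if $\operatorname{tr}X_q>5r$.

Otherwise, at $X_q$ we have $b_i=0$ and $v_i^TX_qv_i\le A$ for $i\ge q$, and $a_{c'}\le A$ for $c'>c$. Let $i>q$. Then $S_i\le2(a_c+A)$, and

$$\ell_q-\ell_i\ge\delta(a_c+A).$$

Within stage $c$, the last inequality is immediate. For later stages, it follows from

$$\ell_q\ge\delta[J(a_c+A)-4AJc],\qquad \ell_i\le-4\delta AJc .$$

Since $\rho\Lambda=\delta/4$, we conclude that

$$\mu_{i,l}\le\ell_i+\rho\Lambda S_i\le\ell_q-\tfrac\delta2(a_c+A)<\ell_q-2\rho=\mu_{q,0}-\omega_{q,0}.$$

This is the required domination.

**Step 4: proofs of (ii) and (iii).** Put $\xi=Ak$. Since $b_T(X_T)=0$, inequality (10) gives

$$f(X_T)\ge\ell_T(X_T)-2\rho\ge-4\delta AJk=-0.4\,\xi/\sqrt J .$$

For comparison, let

$$z_c=u_c+J^{-1/2}\sum_{j=1}^Jv_{(c,j)},\qquad Z=\xi\sum_{c=1}^kz_cz_c^T .$$

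Then $\operatorname{tr}Z=2Ak^2\le r$, so $\mu_0(Z)\le-r\le-\xi$. At $Z$ we have $a_c=\xi\ge A$, $b_i=\xi/\sqrt J$ and $S_i\le2\xi$. Therefore

$$\mu_{i,l}(Z)\le-\xi/\sqrt J+4\delta J\xi+2\rho\Lambda\xi\le-0.55\,\xi/\sqrt J .$$

By (10), $f(Z)\le-0.55\,\xi/\sqrt J+1/(2r)$. As $\xi/\sqrt J=\Omega(r^{1/4})$, for large $r$ we obtain

$$f(Z)<0,\qquad f(X_T)-f(Z)\ge1 .\tag{13}$$

The solution $X^*$ is the minimizer of the strongly convex function $f$ over $K$. Since $f>0$ where $\operatorname{tr}X>5r$, we have $\operatorname{tr}X^*\le5r$. Also $\nabla\Phi(e)$ is a convex combination of the $\nabla\mu_\alpha$, so $\|\psi(e)\|_F\le3\sqrt r$. This proves (ii).

Finally, suppose that $(X_T,Y)$ were an $\epsilon$-solution with $\epsilon=r^{-2}$. Strong convexity and $\langle Y,Z\rangle\ge0$ would give

$$f(X_T)-f(Z)\le\epsilon+\epsilon\|X_T-Z\|_F-\tfrac12r^{-3}\|X_T-Z\|_F^2\le\epsilon+\tfrac12r^3\epsilon^2<1 .$$

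This contradicts (13) and proves (iii). $\square$

**Remark 7.4.** For every monotone problem satisfying (i) and (ii), the quantities in Remark 6.3 obey $\|s\|_F=O(r)$ and $\Gamma=O(r)$. With $\epsilon$ a small multiple of $r^{-5}$, our algorithm thus finds an $r^{-2}$-solution. In the stated range of $\theta$, it uses $O(\sqrt r\,\theta^{2/3}\log r)$ iterations and $O(\sqrt r\,\theta^{2/3}\log^2r)$ oracle calls. The upper and lower bounds on the number of calls differ by a factor $O(\log^4r)$.

## 8 Concluding remarks

Two changes account for the improvement over Theorem 1.2. Weighting the homogenizing variable removes the factor $\sqrt r$ attached to $\theta$. Regularizing the Newton system, with the step rule (8), then lowers the exponent of $\theta$ from $1$ to $2/3$. We do not claim that the unmodified algorithms of [13] attain these bounds.

Theorem 7.3 concerns deterministic methods, the semidefinite cone and a fixed polynomial accuracy. It does not show that the factor $\log\epsilon^{-1}$ is necessary. It also relies on Assumption 1.3, since on that cone Assumption 1.1 admits only affine functions. We have not determined the sharp joint dependence on $r$ and $\theta$ for the nonnegative orthant or for randomized methods.

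## References

[1] E. Andersen and Y. Ye. On a homogeneous algorithm for the monotone complementarity problem. *Mathematical Programming*, 84:375–399, 1999.

[2] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

[3] N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.

[4] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

[5] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31:1–14, 2015.

[6] R.D.C. Monteiro and B.F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM Journal on Optimization*, 22:914–935, 2012.

[7] A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

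[8] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[9] J. Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization*. SIAM, 2001.

[10] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48:139–145, 2014.

[11] Y. Ye, M.J. Todd and S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Mathematics of Operations Research*, 19:53–67, 1994.

[12] A. Yoshise. Interior point trajectories and a homogeneous model for nonlinear complementarity problems over symmetric cones. *SIAM Journal on Optimization*, 17:1129–1153, 2006.

[13] A. Yoshise. Homogeneous algorithms for monotone complementarity problems over symmetric cones. Manuscript, February 2008, revised January 2009.

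[14] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li and Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.

[15] H. Zhao and H. Liu. Iterative complexities of a class of homogeneous algorithms for monotone nonlinear complementarity problems over symmetric cones. *Optimization*, 67, 2018.
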